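\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mod}{\operatorname{mod}}
\newcommand{\bis}{\operatorname{bis}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Superconcentration of Community Detecting Functions on Erd\H{o}s--R\'enyi Networks of Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal value of a community detecting function on the Erd\H{o}s--R\'enyi network with $N$ nodes, edge probability $p\le 1/2$ and $d=Np\ge1$. When one edge changes the function by $O(1)$, the bounded difference method gives variance $O(Nd)$. For relabeling invariant functions whose edge increments are close to a centered Potts kernel, we prove an exponential tail inequality with variance $O(N\sqrt d+dN^{2/3})$. This improves to $O(N+dN^{2/3})$ if every allowed community contains a fixed fraction of the nodes. In particular, the known variance bound $O(1/(Nd))$ for the maximum modularity gains a factor $d^{-1/2}+N^{-1/3}$, and for two communities it gains a factor $d^{-1}+N^{-1/3}$. The latter bound is attained, up to constants, at some degree in every interval of a fixed large ratio between a constant and $N^{1/3}$. We also treat graph bipartitioning, with a central limit theorem as $d\to\infty$, and $q$-Potts functions with nearly equal community sizes.
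\end{abstract}

\setlength{\parskip}{1.2ex}

\section{Introduction}

Communities in a network are commonly found by optimizing a score over the partitions of the nodes. Modularity \cite{NG}, the size of a bisection and the $q$-Potts energy \cite{RB} are standard scores. To decide whether an observed optimum is significant, one compares it with the optimum on a random network. This comparison needs the size of the fluctuations of the random optimum.

Zhang and Lim \cite{ZL} placed these scores in one framework and bounded their fluctuations by the bounded difference method. On the Erd\H{o}s--R\'enyi (ER) network with $N$ nodes and average degree $d$, the best result of this kind for modularity is due to McDiarmid and Skerman \cite{MS}. It bounds the variance by a constant times $1/(Nd)$, which is also the order of the variance of the score of one fixed balanced partition.

In this paper we show that the optimum fluctuates much less than that whenever $d\to\infty$. For $1\le d\le N/2$ we obtain the following variance bounds, up to constant factors. Here $m$ is the number of edges.
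\begin{center}
\begin{tabular}{lcc}
 & bounded differences & this paper\\ \hline
modularity, all partitions & $(Nd)^{-1}$ & $(Nd)^{-1}(d^{-1/2}+N^{-1/3})$\\
modularity, two communities & $(Nd)^{-1}$ & $(Nd)^{-1}(d^{-1}+N^{-1/3})$\\
minimum bisection minus $m/2$ & $Nd$ & $Nd\,(d^{-1}+N^{-1/3})$
\end{tabular}
\end{center}
Each bound comes with an exponential tail inequality on the same scale. For a constant edge probability, the modularity fluctuation $O(N^{-1})$ of \cite[Theorem 6]{ZL} and \cite{MS} becomes $O(N^{-7/6})$. In the last two rows, the factor $d^{-1}$ cannot be replaced by a function of smaller order.

All of these results follow from two general theorems. Theorem 1 allows any number of communities. Theorem 2 is sharper and requires every community to have size proportional to $N$. Both concern ER networks, and neither gains over the known bounds when $d$ stays bounded.

\section{Background}

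Martingale concentration for optimization problems on random graphs goes back to Shamir and Spencer \cite{SS} and was developed by McDiarmid \cite{McD}. Zhang and Lim \cite{ZL} applied it to community detecting functions on ER and Chung--Lu networks. McDiarmid and Skerman \cite[Theorem 7.1]{MS} proved that the maximum modularity of an ER network deviates from its mean by $t$ with probability at most $2\exp(-cNdt^2)$, at every density. These two papers are the closest to ours. Our tail bounds are exponential and theirs are Gaussian. If we gain a factor $\theta$ in the variance, our inequality is the stronger one for $\sqrt\theta\ll t\sqrt{Nd}\ll1/\sqrt\theta$, and that of \cite{MS} remains stronger for larger $t$.

A variance of smaller order than the bound given by the Poincar\'e inequality is called superconcentration. Chatterjee \cite{Cha} developed its spectral theory and proved it for the free energy of the Sherrington--Kirkpatrick (SK) model. Chen, Handschy and Lerman \cite{CHL} treated the ground state, and Chen and Lam \cite{CL} treated non-Gaussian couplings at positive temperature. For the Gaussian SK model, Aronow and Lopatto \cite{AL} reduced the ground state variance bound to $O(N^{7/15})$, and the preprint \cite{OAI} gives the order $N^{1/3}$ at fixed low temperature. Those savings in $N$ are larger than ours, but they concern two spins and Gaussian couplings. The comparison between cuts and the SK model by Dembo, Montanari and Sen \cite{DMS} has an error term much larger than the fluctuations, so it does not transfer them to networks. The crossover at $d=N^{1/3}$ in Theorem 2 is at the same place as the one found by Huang, Landon and Yau \cite{HLY} for the extreme eigenvalues of ER networks.

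Our proof expands the optimum in the Fourier basis indexed by subgraphs. Large subgraphs have small total weight by the usual spectral estimate \cite{Cha}. Subgraphs with enough leaves at some node have small weight because the centered Potts kernel has zero row sums. Every other subgraph has cycles that a local search finds quickly. These subgraphs have small weight because the gradient of the optimum is close to a matrix of small trace norm. The telescoping in this last step (Lemma 4) is modeled on the hybrid argument of quantum query complexity \cite{BBBV}; compare also \cite{Zha}. The passage from variances to tails is the iteration of Aida and Stroock \cite{AS}.

\section{General Model}

Throughout, $G$ is drawn from $ER[N,p]$ with $1/N\le p\le1/2$. We put
$$d=Np,\qquad M=Nd,\qquad \bar p=1-p.$$
The adjacency matrix is $A$, the degrees are $d_i$, and the number of edges is $m$. For a node pair $e$ and a function $\varphi$ of the network, let $D_e\varphi=\varphi(G\cup e)-\varphi(G\setminus e)$. The gradient $\nabla\varphi$ is the symmetric matrix with entries $D_{ij}\varphi$ and zero diagonal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm over the ensemble. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$.

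With $J$ the all-ones matrix, we measure the irregularity of a network by
$$\Gamma=\max_{z\in[-1,1]^N}|(A-pJ)z|,\qquad \Delta=\frac1{\sqrt d}+\frac{\Gamma}{d\sqrt N}.$$
Lemma 1 shows that $\Delta$ is typically of order $d^{-1/2}$. Changing one edge changes $\Delta$ by at most $d^{-1/2}$. Taking $z=(1,\dots,1)$ gives
\begin{equation}\label{deg}
\sum_i(d_i-d)^2\le\Gamma^2\le Nd^2\Delta^2,\qquad \sum_i|d_i-d|\le\sqrt N\,\Gamma\le M\Delta .
\end{equation}

A spin vector $s=(s_1,\dots,s_N)$ gives each node a community label, and we identify it with the resulting partition. Let $y_a$ be the fraction of nodes with label $a$. The \emph{centered Potts kernel} of $s$ is
$$K^s_{ij}=\delta(s_i,s_j)-y_{s_i}-y_{s_j}+\sum_ay_a^2 .$$
If the $\xi_a$ are independent uniform signs and $z_i=\xi_{s_i}-\sum_ay_a\xi_a$, then
\begin{equation}\label{gram}
K^s=\E_\xi\, zz^T,\qquad |z_i|\le2,\qquad \sum_iz_i=0 .
\end{equation}
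So $K^s$ is positive semidefinite and has zero row sums. Its entries lie in $[-2,2]$, and $\|K^s\|_*=\operatorname{tr}K^s\le N$.

Let $S$ be a nonempty set of partitions, closed under relabeling of the nodes. A community detecting function $h_G(s)$, $s\in S$, is \emph{admissible} with constant $L$ if:

\noindent(a) it is unchanged when the nodes of $G$ and of $s$ are relabeled together;

\noindent(b) there is a fixed sign $\sigma\in\{-1,1\}$ such that, for all $G$, $s\in S$ and $e$,
\begin{equation}\label{adm}
|D_eh(s)-\sigma K^s_e|\le L\min\{1,\Delta(G)\}.
\end{equation}
We study the optimal value
$$H(G)=\max_{s\in S}h_G(s).$$
In contrast to \cite{ZL}, we maximize and we do not divide by $N$. With $b=L+2$ we have $|D_eh(s)|\le b$ and $|D_eH|\le b$.

{\bf Theorem 1} \emph{Let $1/N\le p\le 1/2$ and let $h$ be admissible with constant $L$. Put $V_1=N\sqrt d+dN^{2/3}$. There are $c,C>0$, depending only on $L$, such that for all $t>0$}
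$$\PP(|H-\E H|>t)\le C\exp\big(-ct/\sqrt{V_1}\big).$$
\emph{In particular $\Var H\le CV_1$.}

The proof needs some notation and five lemmas, which we also use for Theorem 2. Constants $c,C$ may change from line to line and depend only on the constants in the hypotheses. We may assume that $N$ is large, since $|H-\E H|\le bN^2$. Fix $\theta\ge d^{-1}+N^{-1/3}$ and a real $\lambda\ne0$ with $\lambda^2M\theta\le1$. Then
\begin{equation}\label{lam}
\lambda^2M\le\min\{d,N^{1/3}\},\qquad |\lambda|\le N^{-1/2}\le d^{-1/2}\le\Delta .
\end{equation}
Put $g=e^{\lambda H}/\|e^{\lambda H}\|_2$. Whether or not $e\in G$,
\begin{equation}\label{chain}
D_eg=\lambda g\,\big(D_eH+O(|\lambda|)\big).
\end{equation}

For a set $F$ of node pairs, viewed as a graph, let $\chi_F=\prod_{e\in F}(A_e-p)/\sqrt{p\bar p}$. These functions form an orthonormal basis, and we write $\hat\varphi(F)=\E\varphi\chi_F$. We have $\sqrt{p\bar p}\,D_e\varphi=\sum_{F\ni e}\hat\varphi(F)\chi_{F\setminus e}$. The operator $\Lambda_i=\sum_{j\ne i}(A_{ij}-p)D_{ij}$ multiplies $\chi_F$ by $\deg_F(i)$. By (\ref{chain}),
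\begin{equation}\label{dir}
\frac12\sum_i\E\, g\Lambda_ig=\sum_F|F|\,\hat g(F)^2=p\bar p\sum_e\E(D_eg)^2\le C\lambda^2M .
\end{equation}
Let $k=\lfloor N^{1/3}\rfloor$ and $\rho=e^{-1/k}$. The operator $T$ averages a function over the independent resampling of each pair with probability $1-\rho$. Thus $T\chi_F=\rho^{|F|}\chi_F$ and $D_eT=\rho TD_e$.

We also use the standard martingale bound. If $\varphi$ depends on $n$ pairs and $|D_e\varphi|\le b'$, then edge exposure and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
\begin{equation}\label{mgf}
\E e^{\zeta(\varphi-\E\varphi)}\le\exp(\zeta^2b'^2np)\qquad\text{for }|\zeta|b'\le1 .
\end{equation}

{\bf Lemma 1} \emph{We have $\E\Delta\le Cd^{-1/2}$, and $\E g^2\Delta^j\le Cd^{-j/2}$ for $1\le j\le4$.}

{\bf Proof of Lemma 1:} Write $A-pJ=U+U^T-pI$ with $U$ strictly upper triangular. For fixed $z\in\{-1,1\}^N$, the coordinates $(Uz)_i$ are independent. Bernstein's inequality gives $\PP(|(Uz)_i|>x)\le2e^{-x^2/(4d)}$ for $0\le x\le3d$. So $X_i(z)=\min\{|(Uz)_i|,3d\}$ satisfies $\E e^{X_i(z)^2/(8d)}\le3$. Summing exponential moments over $z$ and using Jensen's inequality,
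$$\E\max_z\sum_iX_i(z)^2\le8d\log(2^N3^N)\le CM .$$
Also $|(Uz)_i|\le X_i(z)+(d_i-2d)_+$ and $\E(d_i-2d)_+^2\le d$. The same bounds hold for $U^T$. The maximum defining $\Gamma$ is attained at a sign vector, so $\E\Gamma\le C\sqrt M$. This is the first claim.

As a function of $(A_e)\in[0,1]^{\binom N2}$, $\Gamma$ is convex and $\sqrt{2N}$-Lipschitz. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ \cite[Theorem 6.10]{BLM}. Hence $\PP(\sqrt d\,\Delta>C+x)\le e^{-x^2d/4}$. By (\ref{mgf}), Jensen's inequality and (\ref{lam}), $\E g^4\le e^{C\lambda^2M}\le e^{Cd}$. The Cauchy--Schwarz inequality now gives
$$\E\big[g^2\mathbf 1\{\sqrt d\,\Delta>C+x\}\big]\le e^{Cd-x^2d/8}\le e^{-x^2/16}$$
for $x$ larger than a constant. Integration in $x$ proves the second claim. \done

For each $G$ choose an optimal partition $s^*=s^*(G)$, and put $K=\sigma K^{s^*}$. Define
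$$r_e=D_eH-D_eh(s)\big|_{s=s^*},\qquad Y_i=\Big|\sum_{j\ne i}(A_{ij}-p)K_{ij}\Big|+\Delta\,(d_i+d).$$
The term $r_e$ is the effect of optimizing again after the pair $e$ is changed. We have $|r_e|\le2b$ and
\begin{equation}\label{split}
D_eH=K_e+r_e+O(\Delta).
\end{equation}

{\bf Lemma 2} \emph{For every network and every node $i$,}
\begin{equation}\label{row}
p\Big|\sum_{j\ne i}D_{ij}H\Big|\le CY_i-\Lambda_iH,\qquad
\frac p{|\lambda|}\Big|\sum_{j\ne i}D_{ij}g\Big|\le CgY_i-\frac{\Lambda_ig}\lambda .
\end{equation}
\emph{Moreover,}
\begin{equation}\label{Yr}
\sum_i\E g^2Y_i^2\le CM,\qquad \sum_e\E g^2r_e^2\le CN^2d^{-1/2}.
\end{equation}

{\bf Proof of Lemma 2:} By the optimality of $s^*$, $r_e\ge0$ if $e\notin G$ and $r_e\le0$ if $e\in G$. Since $|A_e-p|\ge p$, it follows that $p|r_e|\le-(A_e-p)r_e$. Substituting (\ref{split}) and summing over the pairs at $i$, we get
\begin{equation}\label{rsum}
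p\sum_{j\ne i}|r_{ij}|\le CY_i-\Lambda_iH .
\end{equation}
The rows of $K$ sum to zero and $p|K_{ii}|\le1\le d\Delta\le Y_i$. So (\ref{split}) and (\ref{rsum}) give the first part of (\ref{row}). By (\ref{chain}) and (\ref{lam}),
\begin{equation}\label{Lg}
\frac{\Lambda_ig}\lambda=g\big(\Lambda_iH+O(Y_i)\big),\qquad \frac p\lambda\sum_{j\ne i}D_{ij}g=g\Big(p\sum_{j\ne i}D_{ij}H+O(Y_i)\Big),
\end{equation}
which gives the second part.

By (\ref{gram}) and Jensen's inequality, $\sum_i(\sum_j(A_{ij}-p)K_{ij})^2\le16\Gamma^2$. With (\ref{deg}) this yields $\sum_iY_i^2\le CNd^2(\Delta^2+\Delta^4)$. Lemma 1 then gives the first part of (\ref{Yr}). Finally, multiply (\ref{rsum}) by $g^2$, sum over $i$, and use (\ref{Lg}) and (\ref{dir}):
$$p\sum_e\E g^2|r_e|\le C\sum_i\E g^2Y_i+C|\lambda|M\le CN\sqrt d .$$
As $|r_e|\le2b$, the second part of (\ref{Yr}) follows. \done

Next we define a \emph{search} of a graph $F$ from a node $i$. It asks questions of the form ``is $e\in F$?'' and grows a binary tree of tokens. At the start there is one live token, placed on $i$. A \emph{step} selects a live token, say on the node $v$. It asks about the not yet queried pairs containing $v$, in a fixed order, until it finds an edge $vv'$ or runs out of pairs. The token then dies. If an edge was found, the token gets two live children, one on $v$ and one on $v'$.

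To select a token, we walk down from the root, always into a child whose subtree contains a live token. If both children qualify, we take the one whose subtree has fewer dead tokens, with a fixed rule for ties. The search stops when no token is live. A node is \emph{reached} when a token is placed on it.

Call $F$ \emph{leafy} if it has a node of positive degree at least half of whose neighbors have degree one.

{\bf Lemma 3} \emph{If $F$ is nonempty and not leafy, then for some $n\ge1$ there are $n$ edges $ij\in F$ such that the search of $F\setminus ij$ from $i$ reaches $j$ within $20n$ steps.}

{\bf Proof of Lemma 3:} Call an edge pendant if it has an endpoint of degree one, and let $F^\circ$ consist of the other edges. Since $F$ is not leafy, it has no isolated edge, and each node of degree at least two meets more edges of $F^\circ$ than pendant edges. So $F^\circ$ is nonempty and all its nodes have degree at least two in $F^\circ$.

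Contracting the $2$-edge-connected components of $F^\circ$ gives a forest. Hence some such component $Z$ is joined to the rest of $F^\circ$ by at most one edge, which we call the bridge. By the degree condition $Z$ is not a single node. Let $n$ be its number of edges. At most $2n$ pendant edges meet $Z$. Call the nodes of $Z$ and their neighbors of degree one \emph{near}, and all other nodes \emph{far}. At most $3n+1$ edges of $F$ have a near endpoint, and only the bridge joins a near node to a far node.

Fix $ij\in Z$ and search $F\setminus ij$ from $i$. At most $6n+3$ tokens are ever placed on near nodes. The far tokens, if any, form the subtree rooted at the token first placed on the far end of the bridge. Until $j$ is reached, some near token is live. Otherwise all pairs at every reached node of $Z$ would have been queried, and the whole connected graph $Z\setminus ij$ would have been reached.

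Suppose that a far token is selected while a near token is live. The paths from the root to these two tokens split at some token. One child of that token has all far tokens in its subtree, and the other has only near tokens. By the selection rule, at most $6n+3$ far tokens are dead at this moment. So $j$ is reached within $(6n+3)+(6n+4)\le20n$ steps. \done

{\bf Lemma 4} \emph{Let $B=B(G)$ be an $N\times N$ matrix with entries bounded by $C_0/N$ in absolute value, and suppose that $\|D_eB\|_{\rm op}\le\eta$ for all $e$ and $G$. Fix a node $i$ and an integer $u\ge1$. Let $w=(w_1,\dots,w_N)$ be functions of $G$ such that $\hat w_j(F)=0$ unless the search of $F$ from $i$ reaches $j$ within $u$ steps. Then}
$$\|Bw\|_2\le\Big(C_0\sqrt{(u+1)/N}+3\eta u\sqrt d\Big)\|w\|_2 .$$

{\bf Proof of Lemma 4:} The first $u$ steps define a decision tree with input $F$. Each branch has at most $uN$ questions and at most $u$ positive answers. For a vertex $\tau$ of this tree, let $\Pi_\tau$ be the projection onto the span of those $\chi_F$ for which the input $F$ leads to $\tau$. Let $B_\tau$ be the average of $B$ over the variables $A_e$ of the pairs queried before $\tau$. Fix an $\mathbb R^N$-valued function $z$ and put
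$$I_\tau=\E\langle\Pi_\tau z,\,B_\tau\Pi_\tau w\rangle .$$
At the root, $I_\tau=\E\langle z,Bw\rangle$.

Suppose that $\tau$ queries $e$, and let $\tau0$ and $\tau1$ be its children for the negative and the positive answer. Then $B_{\tau0}=B_{\tau1}$ and
$$B_\tau=B_{\tau0}+(A_e-p)D_eB_\tau,\qquad\|D_eB_\tau\|_{\rm op}\le\eta .$$
Let $F_\tau$ be the set of edges found before $\tau$. We can write $\Pi_{\tau0}z=\chi_{F_\tau}z^0$ and $\Pi_{\tau1}z=\chi_{F_\tau}\chi_ez^1$, and likewise for $w$. The functions $z^0,z^1,w^0,w^1,B_{\tau0}$ and $D_eB_\tau$ depend neither on $A_e$ nor on the pairs queried earlier. The expectations of $A_e-p$, $(A_e-p)\chi_e$ and $(A_e-p)\chi_e^2$ are $0$, $\sqrt{p\bar p}$ and $1-2p$. Therefore
\begin{align*}
|I_\tau-I_{\tau0}-I_{\tau1}|\le\eta\big(&\sqrt p\,\|\Pi_{\tau0}z\|_2\|\Pi_{\tau1}w\|_2+\sqrt p\,\|\Pi_{\tau1}z\|_2\|\Pi_{\tau0}w\|_2\\
&+\|\Pi_{\tau1}z\|_2\|\Pi_{\tau1}w\|_2\big).
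\end{align*}
Counting the answers along each branch gives $\sum_\tau\|\Pi_{\tau0}z\|_2^2\le uN\|z\|_2^2$ and $\sum_\tau\|\Pi_{\tau1}z\|_2^2\le u\|z\|_2^2$, and the same for $w$. By the Cauchy--Schwarz inequality, the errors sum to at most $\eta(2u\sqrt d+u)\|z\|_2\|w\|_2$.

At a terminal vertex $\tau$, the vector $\Pi_\tau w$ vanishes outside the reached nodes, of which there are at most $u+1$. Each column of $B_\tau$ has norm at most $C_0/\sqrt N$. So $|I_\tau|\le C_0\sqrt{(u+1)/N}\,\|\Pi_\tau z\|_2\|\Pi_\tau w\|_2$. The terminal projections are mutually orthogonal. Summing over them and taking the supremum over $\|z\|_2=1$ proves the lemma. \done

{\bf Lemma 5} \emph{Suppose that $\nabla H=Q+R$, where $Q$ and $R$ are symmetric, $\|Q\|_*\le C_1N$ for every $G$, and $\E\|T(gR)\|_\HS^2\le C_1\theta N^2$. Then $\Var g\le C\lambda^2M\theta$.}

{\bf Proof of Lemma 5:} We split $\Var g=\sum_{F\ne\emptyset}\hat g(F)^2$ into three parts.

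\emph{Large graphs.} By (\ref{dir}), the graphs with $|F|>k$ contribute at most $C\lambda^2M/k\le C\lambda^2M\theta$.

\emph{Leafy graphs.} Let $V(F)$ be the set of endpoints of edges of $F$. Removing one pendant edge at a time, we see that the leafy graphs with at most $k$ edges contribute at most
\begin{equation}\label{leaf}
2\sum_i\sum_{|F|<k}\frac1{1+\deg_F(i)}\sum_{j\notin V(F)\cup\{i\}}\hat g(F\cup ij)^2 .
\end{equation}
Put $a_i=\sqrt{p\bar p}\sum_{j\ne i}D_{ij}g$, so that $\hat a_i(F)=\sum_{j\ne i,\,ij\notin F}\hat g(F\cup ij)$. By relabeling invariance the terms with $j\notin V(F)$ are all equal. There are at least $N/2$ of them, and at most $2k$ other terms. Hence the innermost sum in (\ref{leaf}) is at most
$$\frac4N\,\hat a_i(F)^2+\frac{8k}N\sum_{j\ne i,\,ij\notin F}\hat g(F\cup ij)^2 .$$
By (\ref{dir}), the expression (\ref{leaf}) is then at most
$$\frac8N\sum_i\|(1+\Lambda_i)^{-1/2}a_i\|_2^2+C\lambda^2M\frac kN .$$
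The operator $(1+\Lambda_i)^{-1/2}=\pi^{-1/2}\int_0^\infty x^{-1/2}e^{-x}e^{-x\Lambda_i}dx$ is an average of resampling operators. It therefore preserves pointwise inequalities and contracts $L^2$. Also $\|(1+\Lambda_i)^{-1/2}\Lambda_ig\|_2^2\le\E g\Lambda_ig$. Applying this operator to the second part of (\ref{row}) gives
$$\|(1+\Lambda_i)^{-1/2}a_i\|_2^2\le\frac Cp\big(\lambda^2\E g^2Y_i^2+\E g\Lambda_ig\big).$$
By (\ref{Yr}) and (\ref{dir}), the leafy graphs contribute at most $C\lambda^2M(1/d+k/N)\le C\lambda^2M\theta$.

\emph{The remaining graphs.} Put
$$P=\nabla Tg=\rho T\nabla g,\qquad\omega=|\lambda|N\sqrt{T(g^2)},\qquad B=P/\omega .$$
Then $\E\omega^2=\lambda^2N^2$, and $|B_{ij}|\le C/N$ by (\ref{chain}). To apply Lemma 4 we must bound $D_eB$.

Given $G$, the pairs of the resampled network are independent with probabilities $\pi_e=\rho A_e+(1-\rho)p$. By concavity, $\pi_e(1-\pi_e)\ge(1-\rho)p\bar p$. Bessel's inequality for this product measure reads $\sum_e\pi_e(1-\pi_e)(TD_e\varphi)^2\le T(\varphi^2)$. Hence $\|\nabla T\varphi\|_\HS^2\le C(k/p)T(\varphi^2)$ at every $G$. Taking $\varphi=D_eg$ gives $\|D_eP\|_\HS\le C\omega\sqrt{k/M}$. Changing one edge multiplies $\omega$ by a factor between $e^{-b|\lambda|}$ and $e^{b|\lambda|}$, and $\|B\|_\HS\le C$. Thus, by (\ref{lam}),
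\begin{equation}\label{lip}
\|D_eB\|_{\rm op}\le C\sqrt{k/M}+C|\lambda|\le CN^{-1/3}d^{-1/2}.
\end{equation}

From now on $u$ ranges over $1,2,4,\dots$, and $\varepsilon_u=uN^{-1/3}$. Define the matrix $W_u$ by keeping, in the Fourier expansion of $P_{ij}$, only those graphs whose search from $i$ reaches $j$ within $u$ steps. Let $\nu_u(F)$ count the ordered pairs $(i,j)$ with $ij\in F$ for which the search of $F\setminus ij$ from $i$ reaches $j$ within $u$ steps. Then
$$p\bar p\,\E\|W_u\|_\HS^2=\sum_F\rho^{2|F|}\nu_u(F)\,\hat g(F)^2 .$$
By Lemma 3, every nonempty graph that is not leafy has $\nu_u(F)\ge u/40$ for some $u$. Also $\rho^{2|F|}\ge e^{-2}$ when $|F|\le k$. So it remains to prove
\begin{equation}\label{goal}
\sum_uu^{-1}\E\|W_u\|_\HS^2\le C\lambda^2N^2\theta .
\end{equation}

Lemma 4 applies to every row of $W_u$. With (\ref{lip}) and the symmetry of $B$, it gives
\begin{equation}\label{WB}
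\E\|W_uB\|_\HS^2\le C\varepsilon_u^2\,\E\|W_u\|_\HS^2 .
\end{equation}
Let $\beta_a$ and $v_a$ be the eigenvalues and orthonormal eigenvectors of $B$. At every $G$,
$$\operatorname{tr}(BW_u)\le\sum_a|\beta_a||W_uv_a|\le\Big(\sum_a\frac{\beta_a^2}{\beta_a^2+\varepsilon_u^2}\Big)^{1/2}\big(\|W_uB\|_\HS^2+\varepsilon_u^2\|W_u\|_\HS^2\big)^{1/2}.$$
Since $W_u$ is an orthogonal projection of $P$, we have $\E\|W_u\|_\HS^2=\E\,\omega\operatorname{tr}(BW_u)$. The Cauchy--Schwarz inequality and (\ref{WB}) now give
\begin{equation}\label{eig}
\E\|W_u\|_\HS^2\le C\,\E\,\omega^2\sum_a\min\{\beta_a^2,\varepsilon_u^2\}.
\end{equation}

Write $B=B'+B''$ with $B'=\rho\lambda T(gQ)/\omega$. Then $\|B'\|_*\le C_1$. By (\ref{chain}) and the hypothesis on $R$,
$$\E\,\omega^2\|B''\|_\HS^2\le C\lambda^2N^2(\theta+\lambda^2)\le C\lambda^2N^2\theta .$$
Put $\beta_a'=v_a^TB'v_a$ and $\beta_a''=v_a^TB''v_a$. We have $\sum_a|\beta'_a|\le C_1$, $\sum_a(\beta_a'')^2\le\|B''\|_\HS^2$, and
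$$\min\{\beta_a^2,\varepsilon_u^2\}\le2\min\{(\beta_a')^2,\varepsilon_u^2\}+2(\beta_a'')^2 .$$
For any real $x$, summing two geometric series gives $\sum_uu^{-1}\min\{x^2,\varepsilon_u^2\}\le4N^{-1/3}|x|$. Substituting these bounds into (\ref{eig}) proves (\ref{goal}). \done

{\bf Proof of Theorem 1:} Take $\theta=d^{-1/2}+N^{-1/3}$, so that $V:=M\theta=V_1$. Let $Q=K$ and $R=\nabla H-K$. By (\ref{split}), Lemma 1 and (\ref{Yr}),
$$\E\|T(gR)\|_\HS^2\le\E g^2\|R\|_\HS^2\le CN^2d^{-1/2}.$$
Lemma 5 gives $\Var g\le C_2\lambda^2V$ whenever $\lambda^2V\le1$, and we may take $C_2\ge1$.

Put $\psi(\lambda)=\log\E e^{\lambda(H-\E H)}$. Since $1-\Var g=e^{2\psi(\lambda)-\psi(2\lambda)}$, we get
$$\psi(2\lambda)\le2\psi(\lambda)+2C_2\lambda^2V\qquad\text{when }C_2\lambda^2V\le1/2 .$$
Apply this at $\lambda/2,\lambda/4,\dots$ and note that $2^j\psi(\lambda/2^j)\to0$. It follows that $\psi(\lambda)\le C_2\lambda^2V$ in the same range. Markov's inequality with $\lambda=\pm(2C_2V)^{-1/2}$ gives the tail bound, and integrating it gives the variance bound. \done

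\section{Partitions with Large Communities}

The term $N\sqrt d$ in Theorem 1 comes only from the estimate of the matrix $(r_{ij})$. When all communities are large, most of this matrix has bounded rank and can be moved into $Q$.

{\bf Theorem 2} \emph{Let $1/N\le p\le1/2$ and let $h$ be admissible with constant $L$. Suppose that every community of every $s\in S$ has at least $\alpha N$ nodes, where $\alpha>0$. Put $V_2=N+dN^{2/3}$. There are $c,C>0$, depending only on $L$ and $\alpha$, such that for all $t>0$}
$$\PP(|H-\E H|>t)\le C\exp\big(-ct/\sqrt{V_2}\big).$$
\emph{In particular $\Var H\le CV_2$.}

If $d>N^{2/3}$, then $V_1\le2V_2$ and Theorem 1 suffices. So in this section we assume $d\le N^{2/3}$, which gives $p\le N^{-1/3}\le d^{-1/2}$.

Let $S_G=\{s\in S:h_G(s)\ge H(G)-2b\}$ be the set of nearly optimal partitions. Call a node $i$ \emph{loose} if
\begin{equation}\label{loose}
\frac1N\sum_j\big(K^s_{ij}-K^{s^*}_{ij}\big)^2\ge\frac\alpha2\qquad\text{for some }s\in S_G,
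\end{equation}
and \emph{firm} otherwise. Let $\ell_i$ be the indicator that $i$ is loose. Write $\E_i$ for the average over the pairs containing $i$, with all other pairs fixed. We need two lemmas.

{\bf Lemma 6} \emph{We can write $\nabla H=Q+R$ with $Q,R$ symmetric, $\|Q\|_*\le CN$ and}
$$|R_{ij}|\le C\big(\Delta+A_{ij}+\mathbf 1\{i=j\}+\ell_i\ell_j\big).$$

{\bf Proof of Lemma 6:} Measure distances between rows in the norm $N^{-1/2}|\cdot|$. Two rows of $K^s$ are equal if their nodes share a community. If the nodes lie in different communities $a$ and $a'$, the squared distance is
$$y_a+y_{a'}-(y_a-y_{a'})^2\ge2\min\{y_a,y_{a'}\}\ge2\alpha .$$
When $s^*$ is replaced by $s\in S_G$, a firm row moves by less than $\frac12\sqrt{2\alpha}$. So all $s\in S_G$ induce the same partition of the firm nodes, with at most $1/\alpha$ parts.

Define the symmetric matrix
$$Q^0_{ij}=\max_{s\in S_G}\big(\sigma K^s_{ij}+h_G(s)-H(G)\big)\in[-2,2].$$
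If $i\ne j$ and $ij\notin G$, every optimal partition for $G\cup ij$ lies in $S_G$. So (\ref{adm}) gives $D_{ij}H=Q^0_{ij}+O(\Delta)$ for such pairs. By the first paragraph, $Q^0$ has at most $1/\alpha$ distinct firm columns and at most $1/\alpha$ distinct firm rows. Hence $Q_{ij}=(1-\ell_i\ell_j)Q^0_{ij}$ defines a matrix of rank at most $2/\alpha$, and $\|Q\|_*\le2N\sqrt{2/\alpha}$. The matrix $R=\nabla H-Q$ has the stated bound. \done

{\bf Lemma 7} \emph{For every node $i$, $\ \E_i\ell_i\le Cd^{-1}\big(\E_iY_i^{4/3}\big)^{3/4}$.}

{\bf Proof of Lemma 7:} We add a few random edges at $i$ and bound the gain in two ways. Let $a\ge1$ be a constant with $\sqrt{a\alpha/4}\ge8b+4$, and assume $N\ge2a$. Let $Z$ contain each node independently with probability $a/N$. Form $G^+$ from $G$ by adding all pairs $ij$ with $j\in Z\setminus\{i\}$. Adding them one at a time and using (\ref{adm}), we get for every $s\in S$
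$$h_{G^+}(s)-h_G(s)\ge\sigma\sum_{j\in Z}K^s_{ij}-\mathcal R,$$
where
$$\mathcal R=L|Z|(1+|Z|)\Delta+2\,|\{j\in Z:j=i\text{ or }ij\in G\}| .$$
Since $\Delta\ge p$, we have $\E_Z\mathcal R\le C(\Delta+(d_i+1)/N)\le CY_i/d$. Each sum $\sum_{j\in Z}K^s_{ij}$ has mean zero.

Suppose that $i$ is loose and take $s$ as in (\ref{loose}). Put $\Xi=\sigma\sum_{j\in Z}(K^s_{ij}-K^{s^*}_{ij})$. Using the better of $s$ and $s^*$ in $G^+$ gives
$$\E_ZH(G^+)-H(G)\ge\E_Z(\Xi-2b)_+-CY_i/d .$$
The variable $\Xi$ is a sum of independent centered terms bounded by $4$, and its variance $v^2$ is at least $a\alpha/4$. So $\E_Z\Xi^4\le3v^4+16v^2\le4v^4$. H\"older's inequality gives $\E_Z\Xi_+=\frac12\E_Z|\Xi|\ge v/4\ge2b+1$. If $i$ is firm we simply use $s^*$. In both cases
\begin{equation}\label{gain}
\ell_i\le\E_ZH(G^+)-H(G)+CY_i/d .
\end{equation}

Let $\E_{i,x}$ denote the average over the pairs at $i$ when they have probability $x$. The functions $H$ and $Y_i$ and the operator $\Lambda_i$ keep their definitions in terms of $p$. Put $\Phi(x)=\E_{i,x}H$ and $p'=p+\bar pa/N$. Averaging (\ref{gain}) gives
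$$\E_i\ell_i\le\Phi(p')-\Phi(p)+C\,\E_iY_i/d .$$
We have $\Phi'(x)=\sum_{j\ne i}\E_{i,x}D_{ij}H$ and $\E_{i,x}\Lambda_iH=(x-p)\Phi'(x)$. So the first part of (\ref{row}) yields $x\Phi'(x)\le C\,\E_{i,x}Y_i$. Therefore
$$\E_i\ell_i\le\frac Cd\sup_{p\le x\le p'}\E_{i,x}Y_i .$$
The density of $\E_{i,x}$ with respect to $\E_i$ is $\prod_{j\ne i}(1+\gamma(A_{ij}-p))$, where $0\le\gamma=(x-p)/(p\bar p)\le a/d$. Its fourth moment is at most $\exp(d(6\gamma^2+4\gamma^3+\gamma^4))\le\exp(11a^4)$. H\"older's inequality completes the proof. \done

{\bf Proof of Theorem 2:} Take $\theta=d^{-1}+N^{-1/3}$, so that $M\theta=V_2$. We check the hypothesis of Lemma 5 for the decomposition in Lemma 6. By Lemma 1 and (\ref{deg}), the first three terms in the bound on $R$ contribute at most $CN^2(d^{-1}+p+N^{-1})\le C\theta N^2$.

For the last term put $\bar\ell=N^{-1}\sum_i\ell_i$. The matrix $T(g\ell\ell^T)$ is positive semidefinite, so its Hilbert--Schmidt norm is at most its trace $NT(g\bar\ell)$. It is therefore enough to show that $\|T(g\bar\ell)\|_2^2\le C\theta$.

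Write $g\ell_i=\E_i(g\ell_i)+\varphi_i$. Then $\|\varphi_i\|_2\le1$, and $\hat\varphi_i(F)=0$ unless $i\in V(F)$. By the Cauchy--Schwarz inequality,
$$\Big\|T\frac1N\sum_i\varphi_i\Big\|_2^2\le\frac1{N^2}\sum_F2|F|\rho^{2|F|}\sum_i\hat\varphi_i(F)^2\le\frac kN\le\theta .$$
Next,
$$0\le\E_i(g\ell_i)\le(\E_ig)(\E_i\ell_i)+\E_i|g-\E_ig| .$$
We have $\|g-\E_ig\|_2^2\le\E g\Lambda_ig$. Applying (\ref{mgf}) to the pairs at $i$ gives $(\E_ig)(\E_ig^{-4})^{1/4}\le e^{C\lambda^2d}\le C$. So Lemma 7 and H\"older's inequality give
$$(\E_ig)(\E_i\ell_i)\le\frac Cd(\E_ig)(\E_ig^{-4})^{1/4}(\E_ig^2Y_i^2)^{1/2}\le\frac Cd(\E_ig^2Y_i^2)^{1/2}.$$
By (\ref{Yr}), (\ref{dir}) and (\ref{lam}),
$$\Big\|\frac1N\sum_i\E_i(g\ell_i)\Big\|_2^2\le\frac CN\sum_i\Big(\frac{\E g^2Y_i^2}{d^2}+\E g\Lambda_ig\Big)\le\frac Cd+C\lambda^2d\le C\theta .$$
Since $T$ is a contraction, this proves $\|T(g\bar\ell)\|_2^2\le C\theta$. Lemma 5 gives $\Var g\le C\lambda^2V_2$ whenever $\lambda^2V_2\le1$. The second paragraph of the proof of Theorem 1 now applies with $V=V_2$. \done

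\section{Modularity}

For a partition $s$, let $\operatorname{vol}_a$ be the sum of the degrees in community $a$, and let $x_a=\operatorname{vol}_a/(2m)$. The modularity score of $s$ is $h_G(s)/m$, where
$$h_G(s)=\sum_{ij\in G}\delta(s_i,s_j)-m\sum_ax_a^2 .$$
If $m=0$ we put $x=y$ and define the score to be $0$. Let $\Mod(G)$ be the largest score over all partitions, and $\Mod_2(G)$ the largest over partitions into at most two communities. The first is the quantity studied in \cite{MS}. The second is the two-spin problem of \cite{ZL}, up to sign and a term that does not depend on the spins.

We first check admissibility. Let $ij\notin G$, and let $n_a\in\{0,1,2\}$ count the endpoints of $ij$ in community $a$. Expanding the square gives
$$D_{ij}h(s)=\delta(s_i,s_j)-x_{s_i}-x_{s_j}+\sum_ax_a^2-\frac{\sum_a(n_a-2x_a)^2}{4(m+1)} .$$
This is bounded by an absolute constant. By (\ref{deg}), $|2m-M|\le M\Delta$ and $\sum_a|x_a-y_a|\le2\Delta$. If $\Delta\le1/2$, then also $1/m\le4/M\le4\Delta$. So (\ref{adm}) holds with $\sigma=1$ and an absolute constant $L$. For $ij\in G$ we apply this to $G\setminus ij$, using $\Delta(G\setminus ij)\le2\Delta(G)$.

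We also need the size of the score. Write
$$h_G(s)=\frac12\sum_{i,j}(A_{ij}-p)\delta(s_i,s_j)+\frac M2\sum_ay_a^2-m\sum_ax_a^2 .$$
Since $\delta(s_i,s_j)=\E_\xi\xi_{s_i}\xi_{s_j}$, the first term is at most $\frac12\sqrt N\,\Gamma$ in absolute value. Hence
\begin{equation}\label{size}
|h_G(s)|\le3M\Delta,\qquad\Mod(G)\le12\Delta .
\end{equation}
In the other direction we use \cite[Theorem 4.1(a)]{MS}. It gives a constant $d_0$ such that, along every sequence with $d_0\le d\le N-d_0$, with probability tending to one
\begin{equation}\label{swap}
\text{some balanced bipartition has modularity score at least }\tfrac15\sqrt{\bar p/d}.
\end{equation}
Because the sequence is arbitrary, the convergence is uniform in $d$.

{\bf Theorem 3} \emph{There are absolute constants $c,C>0$ such that, for $1/N\le p\le1/2$ and all $t>0$,}
\begin{align*}
\PP(|\Mod(G)-\E\Mod(G)|>t)&\le C\exp\Big(-ct\sqrt{\frac{Nd}{d^{-1/2}+N^{-1/3}}}\Big),\\
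\PP(|\Mod_2(G)-\E\Mod_2(G)|>t)&\le C\exp\Big(-ct\sqrt{\frac{Nd}{d^{-1}+N^{-1/3}}}\Big).
\end{align*}

{\bf Proof of Theorem 3:} Let $S$ be a set of partitions to which Theorem 1 or Theorem 2 applies, and let $V$ be $V_1$ or $V_2$ accordingly. Let $\varphi$ be the largest modularity score in $S$, so that $H=m\varphi$. Put $\mu=\E m\ge M/4$ and $\kappa=\E H/\mu$. By (\ref{size}) and Lemma 1, $|\kappa|\le Cd^{-1/2}$. So $h_G(s)-\kappa m$ is admissible too. Its optimal value is $m(\varphi-\kappa)$, which has mean zero. Since $\PP(m<\mu/2)\le e^{-\mu/8}$,
$$\PP(|\varphi-\kappa|>t)\le Ce^{-ctM/\sqrt V}+e^{-M/32}.$$
Both $\varphi$ and $\kappa$ lie in $[-1,1]$, so only $t\le2$ matters and the second term is absorbed by the first:
\begin{equation}\label{ratio}
\PP(|\varphi-\kappa|>t)\le Ce^{-ctM/\sqrt V}.
\end{equation}
An exponential tail bound about any constant implies the same bound about the mean, with a larger $C$. Taking all partitions for $S$ proves the first inequality.

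The same argument proves the second inequality if $d<d_0$ or $d>N^{2/3}$, because then $V_1\le CV_2$. So assume $d_0\le d\le N^{2/3}$ and that $N$ is large. We show that very unequal bipartitions can be ignored. Let $s$ have the parts $U$ and $U^c$, where $|U|=yN$, and let $e(U)$ count the edges inside $U$. For $m\ge1$,
$$h_G(s)=2e(U)-\frac{\operatorname{vol}(U)^2}{2m}\le2e(U)-2y\operatorname{vol}(U)+2my^2 .$$
By the definition of $\Gamma$,
$$2e(U)\le My^2+\sqrt{yN}\,\Gamma,\qquad\operatorname{vol}(U)\ge My-\sqrt{yN}\,\Gamma,\qquad2m\le M+\sqrt N\,\Gamma .$$
Thus $h_G(s)\le4\sqrt y\,M\Delta$, and this also holds if $m=0$.

Let $H'$ be the maximum of $h_G(s)$ over these partitions with $0\le y\le\alpha$. Then $\E H'\le C\sqrt\alpha\,N\sqrt d$. By (\ref{swap}) and $\Mod_2\ge0$, we have $\E[m\Mod_2]\ge cN\sqrt d$. Fix an absolute constant $\alpha<1/3$ so small that $m\Mod_2-H'$ has mean at least $cN\sqrt d/2$. This function has bounded edge increments. By (\ref{mgf}), with $\zeta$ a small negative multiple of $d^{-1/2}$, it vanishes with probability at most $e^{-cN}$.

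Outside that event $\Mod_2=\varphi$, where $S$ now consists of the bipartitions with both parts larger than $\alpha N$. Theorem 2 gives (\ref{ratio}) for this $\varphi$ with $V=V_2$. The extra probability $e^{-cN}$ is absorbed, because $t\le2$ and $M/\sqrt{V_2}\le N^{2/3}\sqrt d\le N$. \done

For $d\le N^{1/3}$, Theorem 3 gives $\Var\Mod_2(G)\le C/(Nd^2)$. The next result shows that this order cannot be lowered.

{\bf Theorem 4} \emph{There are absolute constants $c>0$ and $C_*>1$ with the following property. For all large $N$, every interval $[d_1,C_*d_1]\subset[d_0,N/2]$ contains a value of $d$ at which $\Var\Mod_2(G)\ge c/(Nd^2)$. The same holds for $\Mod(G)$.}

{\bf Proof of Theorem 4:} If $\varphi$ does not depend on $p$, then $\partial_p\E\varphi=\sum_e\E D_e\varphi$. Keeping only the Fourier coefficients of single edges gives
\begin{equation}\label{lower}
\Var\varphi\ge p\bar p\sum_e(\E D_e\varphi)^2\ge\frac{(p\,\partial_p\E\varphi)^2}M .
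\end{equation}
Let $\varphi$ be $\Mod_2$ or $\Mod$. By (\ref{size}), Lemma 1 and (\ref{swap}), $cd^{-1/2}\le\E\varphi\le Cd^{-1/2}$. For $C_*$ large, the mean therefore falls by at least $cd_1^{-1/2}/2$ across the interval. The mean value theorem in the variable $\log p$ gives a point at which $|p\,\partial_p\E\varphi|\ge c'd^{-1/2}$. Now use (\ref{lower}). \done

\section{Graph Bipartitioning on ER Networks}

Let $S$ consist of the bipartitions whose part sizes differ by at most one, and let $\bis(G)$ be the least number of edges between the parts. Take
$$h_G(s)=\sum_{ij\in G}\Big(\delta(s_i,s_j)-\frac12\Big),\qquad\text{so that}\qquad H=\frac m2-\bis(G).$$
Here $K^s_{ij}=\delta(s_i,s_j)-\frac12+O(1/N)$. So $h$ is admissible with an absolute constant, and Theorem 2 applies with $\alpha=1/3$.

{\bf Theorem 5} \emph{Let $1/N\le p\le1/2$ and $H=m/2-\bis(G)$. The following statements hold with absolute constants.}

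\noindent\emph{(a) For all $t>0$, $\ \PP(|H-\E H|>t)\le C\exp\big(-ct/\sqrt{N+dN^{2/3}}\big)$.}

\noindent\emph{(b) For all large $N$, every interval $[d_1,C_*d_1]\subset[d_0,N/2]$ contains a value of $d$ at which $\Var H\ge cN$.}

\noindent\emph{(c) If $d\to\infty$, then $\Var\bis(G)\sim\frac14\binom N2p\bar p$, and $(\bis(G)-\E\bis(G))/\sqrt{\Var\bis(G)}$ converges in law to a standard normal variable.}

{\bf Proof of Theorem 5:} Part (a) is Theorem 2.

For (b), use spins $\pm1$. Then $h_G(s)=\frac14s^TAs\le\frac14(\sqrt N\,\Gamma+p)$, so $\E H\le CN\sqrt d$. For two communities $\sum_ax_a^2\ge1/2$, so $h_G(s)$ is at least $m$ times the modularity score of $s$. Averaging over $s\in S$ shows that $H\ge-m/N$ for every network. Together with (\ref{swap}), these facts give $\E H\ge cN\sqrt d$. As in the proof of Theorem 4, some point of the interval has $p\,\partial_p\E H\ge c'N\sqrt d$, and (\ref{lower}) applies.

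For (c), part (a) gives $\Var H=o(Nd)$. The binomial variable $m$ has variance $\binom N2p\bar p$, which is of order $Nd$, and it is asymptotically normal. Both claims follow from $\bis(G)=m/2-H$. \done

For constant $p$, \cite[Theorem 8]{ZL} bounds the fluctuation of the optimal cut by $O(N)$. Theorem 5 shows that for $p\le1/2$ this fluctuation is that of $m/2$, up to a remainder of size $O(N^{5/6})$.

\section{Concentration for $q$-Potts Community Structures}

The $q$-Potts functions of \cite{RB,ZL} combine the number of edges inside communities with a function $f$ of the community sizes. We treat the case of nearly equal sizes. Fix $q\ge2$ and let $S$ consist of the partitions into $q$ communities with
$$|y_a-1/q|\le\min\{d^{-1/2},1/(2q)\}\qquad\text{for all }a .$$
This set is nonempty when $N\ge2q$. For a sign $\sigma$ and any real symmetric function $f$, put
$$h_G(s)=\sigma\sum_{ij\in G}\Big(\delta(s_i,s_j)-\frac1q\Big)-f(Ny_1,\dots,Ny_q).$$
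The function $f$ does not enter $D_eh(s)$, and $K^s_{ij}=\delta(s_i,s_j)-1/q+O(d^{-1/2})$. So $h$ is admissible, and Theorem 2 with $\alpha=1/(2q)$ proves the following.

{\bf Theorem 6} \emph{Let $N\ge2q$ and $1/N\le p\le1/2$. For the nearly balanced $q$-Potts function above, there are $c,C>0$ depending only on $q$ such that for all $t>0$}
$$\PP(|H-\E H|>t)\le C\exp\Big(-\frac{ct}{\sqrt{N+dN^{2/3}}}\Big).$$

\section{Conclusion}

On ER networks with $p\le1/2$ and $d\to\infty$, the optimum of every admissible community detecting function is more concentrated than the bounded difference method shows. The variance gains a factor $d^{-1/2}+N^{-1/3}$ in general, including the unrestricted modularity. It gains $d^{-1}+N^{-1/3}$ for two-community modularity, for the minimum bisection after subtracting $m/2$, and for nearly balanced $q$-Potts functions.

Several questions are left open. The lower bounds in Theorems 4 and 5 hold at some degree in each interval, and we have not proved them at every degree. For the unrestricted modularity with $d\le N^{1/3}$, a factor $\sqrt d$ separates Theorems 3 and 4. We do not claim that the term $N^{-1/3}$ is optimal. Finally, the estimate for leafy graphs uses the exchangeability of the nodes, so the Chung--Lu networks of \cite{ZL} are not covered.

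\end{document}
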